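\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,shuffle,enumitem,hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\MM}{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ZG}{\mathbf{ZG}}
\newcommand{\series}[1]{#1\langle\!\langle\Sigma\rangle\!\rangle}
\newcommand{\ps}[2]{#1[\![#2]\!]}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\dl}[1]{\delta^L_{#1}}
\newcommand{\dr}[1]{\delta^R_{#1}}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim*}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

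\title{\bf Support restrictions and Hadamard multipliers\\ of shuffle-finite series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffle-finite series are the generating series of control systems with affine input and
polynomial state dynamics. Clemente has shown that they are closed under support restriction by
commutative regular languages. We determine all languages with this property: they are those
whose left quotients by sufficiently long words belong to the variety $\ZG$, defined by the finite
monoids in which group elements are central. More generally, we determine all real series whose
Hadamard product with every real shuffle-finite series is shuffle finite. They are the series whose
left derivatives by sufficiently long words are noncommutative exponential polynomials.
Both conditions can be tested in polynomial time, given a deterministic finite automaton,
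respectively a weighted finite automaton over $\Q$.

The proof for series rests on a result about ordinary power series. Termwise multiplication by a
complex sequence $(r_n)$ preserves differential algebraicity if, and only if,
$\ell(n)r_n$ is linear recurrent for some nonzero polynomial $\ell$.
Any other sequence already fails on a generic translate of the tangent function.
\end{abstract}

\section{Introduction}

A \emph{polynomial system} is a control system
\begin{equation}\label{eq:system}
  x' = \sum_{j=0}^m u_j\cdot p_j(x),\qquad y=q(x),\qquad x(0)\in\R^k,
\end{equation}
with polynomial $p_0,\dots,p_m,q$, inputs $u_1,\dots,u_m$, and $u_0:=1$.
Its output is a sum of iterated integrals of the inputs, one for each word over
$\Sigma=\{a_0,\dots,a_m\}$, and the coefficients of this sum form the \emph{generating series}
$g:\Sigma^*\to\R$~\cite{Fliess81}. The series obtained in this way are called \emph{shuffle finite}.
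Clemente~\cite{Clemente25} has used them to decide input independence and linearity of polynomial
systems. His key tool is a closure theorem~\cite[Theorem~2]{Clemente25}: if $g$ is shuffle finite and
$L$ is a commutative regular language, then the restriction $g|_L$, obtained by setting to zero the
coefficients outside $L$, is effectively shuffle finite.

Thus certain ways of filtering the iterated integrals can always be implemented by another polynomial
system. We ask for the complete list of such filters.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} \emph{Selecting terms}: Call a language $L$ \emph{admissible} if $g|_L$ is shuffle finite
for every real shuffle-finite $g$. Which languages are admissible? Neither regularity nor commutativity is assumed.

\item\label{Q2} \emph{Weighting terms}: Call a real series $r$ a \emph{multiplier} if the Hadamard
(coefficientwise) product $r\odot g$ is shuffle finite for every real shuffle-finite $g$.
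Which series are multipliers? Besides restrictions, this covers changing the gains of the inputs,
differentiating the output with respect to a gain, and averaging over uncertain gains.

\item\label{Q3} \emph{Weighting Taylor coefficients}: Without inputs, the output of~\eqref{eq:system}
is a \emph{D-algebraic} power series, i.e., it solves a nontrivial algebraic differential equation.
Which sequences $(r_n)$ preserve D-algebraicity under $\sum_n G_nt^n\mapsto\sum_n r_nG_nt^n$?
\end{enumerate}
The answers are collected in Figure~\ref{fig:answers}.

\begin{figure}[h]
\centering
\begin{tabular}{lll}
filter & class preserved & necessary and sufficient condition\\\hline
\ref{Q1} language $L$ & shuffle finite & $u^{-1}L$ is a $\ZG$ language for all long $u$\\
\ref{Q2} series $r$ & shuffle finite & $\dl u r$ is an exponential polynomial for all long $u$\\
\ref{Q3} sequence $(r_n)$ & D-algebraic & $\ell(n)r_n$ is linear recurrent for some polynomial $\ell\ne0$
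\end{tabular}
\caption{The three classifications.}\label{fig:answers}
\end{figure}

\subsection{Contributions}

Two test series play a special role, namely $\one(w):=1$ and $\Phi(w):=|w|!$.
The latter is the generating series of the scalar system
$x'=(u_0+\dots+u_m)x^2$, $y=x$, $x(0)=1$.
A \emph{$\ZG$ language} is a regular language in whose syntactic monoid every element lying in a
subgroup commutes with all elements. For a word $v$ and a language $C$, we write $v\shuffle C$ for the set
of interleavings of $v$ with a word of $C$. Our first result answers~\ref{Q1}.

\begin{theorem}\label{thm:languages}
The following conditions are equivalent for an arbitrary language $L\subseteq\Sigma^*$.
\begin{enumerate}[label=(\arabic*)]
\item $L$ is admissible.
\item $\one|_L$ and $\Phi|_L$ are shuffle finite.
\item There is $N\in\N$ such that $u^{-1}L:=\{w\mid uw\in L\}$ is a $\ZG$ language for all $u\in\Sigma^N$.
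\item $L$ is a finite union of languages $u\cdot(v\shuffle C)$, where $u\in\Sigma^*$,
$\Gamma\subseteq\Sigma$, $v\in(\Sigma\setminus\Gamma)^*$, and $C\subseteq\Gamma^*$ is commutative regular.
\end{enumerate}
Given a finite automaton for an admissible $L$ and a shuffle automaton over $\Q$ for $g$,
one can compute a shuffle automaton over $\Q$ for $g|_L$.
\end{theorem}

For instance, the noncommutative languages $ba^*$ and $c^*ac^*bc^*$ are admissible, while $a^*b$ is not.

For $\lambda\in\CC^\Sigma$ let $\chi_\lambda$ be the series mapping a word $b_1\cdots b_n$ to
$\lambda_{b_1}\cdots\lambda_{b_n}$. An \emph{exponential polynomial} is a finite sum of shuffle
products $\chi_\lambda\shuffle p$, where $p$ is a complex series of finite support.
The next result answers~\ref{Q2}.

\begin{theorem}\label{thm:multipliers}
A real series $r$ is a multiplier if, and only if, there is $N\in\N$ such that the left derivative
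$\dl u r$ is an exponential polynomial for all $u\in\Sigma^N$. In particular, every multiplier is a rational series.
Moreover, a real rational series $r$ is a multiplier if, and only if, $r\odot\Phi$ has finite Lie rank.
\end{theorem}

The Lie rank is the classical obstruction to realising a series by a finite-dimensional system,
and it yields one part of the proof. However, it says nothing about series supported on the powers of
a single letter, whose Lie rank is at most one. For these we need the answer to~\ref{Q3},
which is the main technical step.
Let $T_c\in\ps\CC t$ be the solution of $T'=1+T^2$ with $T(0)=c$, so that $T_{\tan\sigma}=\tan(\sigma+t)$.
For a sequence $r$ write $r\odot\sum_nG_nt^n:=\sum_nr_nG_nt^n$, and call $r$ \emph{linear recurrent}
if $\sum_nr_nt^n$ is a rational function.

\begin{theorem}\label{thm:DA}
The following conditions are equivalent for an arbitrary sequence $r\in\CC^\N$.
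\begin{enumerate}[label=(\arabic*)]
\item $r\odot G$ is D-algebraic for every D-algebraic $G\in\ps\CC t$.
\item $r\odot T_c$ is D-algebraic for some $c\in\CC$ transcendental over $\Q(r_0,r_1,\dots)$.
\item The sequence $(\ell(n)r_n)_{n\in\N}$ is linear recurrent for some nonzero $\ell\in\CC[x]$.
\end{enumerate}
\end{theorem}

No convergence is assumed. Finally, we show that admissibility of the language of a deterministic
automaton, and more generally the multiplier property for a rational series over $\Q$,
can be decided in polynomial time (Theorem~\ref{thm:decide}).

\subsection{Related works}

The closest result is the closure theorem of~\cite{Clemente25}, which we use in the implication
$(4)\Rightarrow(1)$ of Theorem~\ref{thm:languages}. An earlier version for commuting variables
appears in~\cite[Sec.~3.2]{Clemente24}, where it is also noted that closure fails for semilinear
constraints. We are not aware of a previous characterisation for any of~\ref{Q1}--\ref{Q3}.

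Lipshitz and Rubel~\cite{LR86} have shown that D-algebraic series are not closed under Hadamard
product; see also Sharif~\cite{Sharif99}. Bostan, Di Vizio, and Raschel~\cite{BDR} prove differential
transcendence of the ordinary generating series of several classical sequences whose exponential
generating series are D-algebraic. This concerns the single sequence $r_n=n!$ and relies on difference
equations. In Theorem~\ref{thm:DA} the implication $(3)\Rightarrow(1)$ is elementary.
The new part is $(2)\Rightarrow(3)$, where no functional equation for $r$ is available.
Its proof lowers the degree of a minimal differential equation, in the tradition of H\"older's theorem on
the Gamma function.

The variety $\ZG$ is due to Auinger~\cite{Auinger00}, and we use the description of its languages by
Amarilli and Paperman~\cite{AP23}. It is known that a rational series has a representation with nilpotent
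Lie algebra exactly when it is, in our terminology, an exponential
polynomial~\cite[Sec.~3.2]{DHNS}, \cite{Minh26}. We need a variant without the assumption of rationality
(Lemma~\ref{lem:structure}). The construction in Lemma~\ref{lem:sufficient} is an algebraic form of the
variational equations familiar from the realisation of finite Volterra series (cf.~\cite{Crouch81}).

The proofs of two auxiliary results, Lemmas~\ref{lem:basic} and~\ref{lem:structure}, are deferred to the appendix.

\section{Preliminaries}

\subsection{Formal series}

Fix a finite nonempty alphabet $\Sigma$ and let $\K\in\{\Q,\R,\CC\}$; the default is $\R$.
We write $\series\K$ for the space of \emph{series} $f:\Sigma^*\to\K$ and $\e$ for the empty word.
Series of finite support are \emph{polynomials}. They are multiplied by concatenation, and
every series $f$ extends linearly to a map $P\mapsto f(P)$ on polynomials.
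We put $(f\odot g)(w):=f(w)g(w)$ and $\one_L:=\one|_L$, so that $g|_L=\one_L\odot g$.
The \emph{left} and \emph{right derivatives} by a polynomial $P$ are
\[
  (\dl Pf)(w):=f(Pw),\qquad (\dr Pf)(w):=f(wP).
\]
They satisfy $\dl{PQ}=\dl Q\dl P$ and $\dr{PQ}=\dr P\dr Q$.
A series is \emph{rational} if its left derivatives (equivalently, its right derivatives) span a
finite-dimensional space~\cite{BR11}.

The \emph{shuffle product} is given by $(f\shuffle g)(w):=\sum_I f(w_I)g(w_{\bar I})$, where $I$ ranges over
the sets of positions of $w$, $\bar I$ is the complement, and $w_I$ is the subword at the positions in $I$.
It makes $\series\K$ a commutative algebra with unit $\e$, of which $\dl a$ and $\dr a$ are derivations for
each $a\in\Sigma$.

\emph{Lie polynomials} are built from letters by linear combinations and brackets $[P,Q]:=PQ-QP$.
We write $\ad_P(Q):=[P,Q]$. The \emph{Lie rank} of $f$ is the dimension of
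$\{\dr Pf\mid P\text{ a Lie polynomial}\}$. The generating series of any finite-dimensional analytic
input-affine system has finite Lie rank~\cite{Fliess83}.

\subsection{Shuffle-finite series}

A \emph{shuffle automaton} over $\K$ consists of commuting variables $X=(X_1,\dots,X_k)$,
an initial configuration $\alpha_I\in\K[X]$, a derivation $\Delta_a$ of $\K[X]$ for each $a\in\Sigma$, and
the evaluation $O:\K[X]\to\K$ at some point of $\K^k$. Let $\Delta_\e$ be the identity and
$\Delta_{aw}:=\Delta_w\Delta_a$. Each $\alpha\in\K[X]$ defines the series $\sem\alpha(w):=O\Delta_w\alpha$,
and the automaton \emph{recognises} $\sem{\alpha_I}$. The map $\alpha\mapsto\sem\alpha$ is an algebra homomorphism
into the shuffle algebra, and $\dl a\sem\alpha=\sem{\Delta_a\alpha}$~\cite[Lemmas~8 and~9]{Clemente24}.

A series is \emph{shuffle finite} over $\K$ if it lies in a finitely generated subalgebra of the shuffle algebra
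$\series\K$ which is stable under all $\dl a$. Stability need only be checked on generators.
These are exactly the series recognised by shuffle automata~\cite[Theorem~12]{Clemente24} and, for $\K=\R$,
the generating series of polynomial systems~\cite{Clemente25}. They form a shuffle algebra which is stable under left
derivatives and contains the rational series. The series $\Phi$ is recognised by the automaton with
$k=1$, $\alpha_I=X_1$, $OX_1=1$, and $\Delta_aX_1=X_1^2$ for all $a$.
We record some standard facts.

\begin{lemma}\label{lem:basic}
Let $f\in\series\K$.
\begin{enumerate}[label=(\alph*)]
\item If $\dl af$ is shuffle finite for every $a\in\Sigma$, then so is $f$ (effectively, when $\K=\Q$).
\item If $f$ is real and shuffle finite over $\CC$, then it is shuffle finite over $\R$.
\item If $f$ is shuffle finite, then its coefficients lie in a finitely generated ring.
\item If $f$ is shuffle finite, then it has finite Lie rank.
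\end{enumerate}
\end{lemma}

\subsection{Exponential polynomials}

We have $\chi_\lambda\shuffle\chi_{\lambda'}=\chi_{\lambda+\lambda'}$, $\chi_0=\e$, and, for
$\delta_a\in\{\dl a,\dr a\}$,
\begin{equation}\label{eq:twist}
  \delta_a(\chi_\lambda\shuffle f)=\chi_\lambda\shuffle(\delta_a+\lambda_a)f.
\end{equation}
Let $W_{\lambda,d}$ be the space of series $\chi_\lambda\shuffle p$ with $p$ a complex polynomial of degree at most $d$,
and let $W_{\lambda,-1}:=0$. By~\eqref{eq:twist},
\begin{equation}\label{eq:blocks}
  (\dl a-\lambda_a)\,W_{\lambda,d}\subseteq W_{\lambda,d-1}.
\end{equation}
Hence exponential polynomials are rational, and they are closed under left derivatives.
Moreover, the sum $\sum_\lambda W_{\lambda,d}$ is direct, as one sees by separating the generalised eigenspaces of
$\dl a$ for one letter after another.

For $N\geq1$, call a series $s$ \emph{$N$-nilpotent} if $s(uPv)=0$ for all words $u,v$ and all homogeneous Lie
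polynomials $P$ of degree at least $N$. Call it \emph{letter-recurrent} if for every $a\in\Sigma$ there is a nonzero
$Q_a\in\CC[x]$ with $Q_a(\dr a)s=0$. Every rational series is letter-recurrent.

\begin{lemma}\label{lem:structure}
Every $N$-nilpotent letter-recurrent series is an exponential polynomial.
\end{lemma}

\section{Multipliers of univariate power series}

Let $\theta:=t\frac{d}{dt}$. Recall that $G\in\ps\CC t$ is D-algebraic iff the series $G,\theta G,\theta^2G,\dots$ are
algebraically dependent over $\CC(t)$, iff they generate an extension of $\CC(t)$ of finite transcendence degree.

The idea behind Theorem~\ref{thm:DA} is as follows. Let $R:=\sum_nr_nt^n$.
Each pole of $\tan(\sigma+t)$ contributes a rescaled copy of $R$ to $r\odot\tan(\sigma+t)$.
When $\sigma$ approaches a pole, the corresponding copy can be separated from the rest.
It can then be removed from a differential equation in a way that lowers the degree.
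There are infinitely many poles, while the degree is finite, and this forces a linear relation on $R$.

\begin{proof}[Proof of Theorem~\ref{thm:DA}]
For $(3)\Rightarrow(1)$, write $\ell(n)r_n=\sum_ip_i(n)\gamma_i^n$ for all large $n$, with polynomials $p_i$ and
$\gamma_i\in\CC$. Then $\ell(\theta)(r\odot G)$ differs by a polynomial from $\sum_i(p_i(\theta)G)(\gamma_it)$.
It is therefore D-algebraic, and so is $r\odot G$ because $\ell\neq0$.
The implication $(1)\Rightarrow(2)$ holds since $K:=\Q(r_0,r_1,\dots)$ is countable.

We now prove $(2)\Rightarrow(3)$. Let $\MM$ be the field of meromorphic functions of $\sigma\in\CC$, and let
\[
  f:=r\odot\tan(\sigma+t)=\sum_n r_n\frac{\tan^{(n)}(\sigma)}{n!}\,t^n\in\ps\MM t.
\]
The coefficients of $T_c$ are given by polynomials over $\Q$ evaluated at $c$. A $\CC$-linear dependence between series over $K(c)$
yields a $K(c)$-linear one, so $r\odot T_c$ satisfies a nontrivial algebraic differential equation over $K(c)[t]$.
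Since $c$ is transcendental over $K$, there is a $K$-embedding $K(c)\to\MM$ with $c\mapsto\tan\sigma$, and it maps
$r\odot T_c$ to $f$. Hence, for some $k$ which we now fix, a nonzero polynomial in $\MM[t][y_0,\dots,y_k]$ vanishes at $\vec f$.
Here and below we write $\vec h:=(h,\theta h,\dots,\theta^kh)$.

For $j\in\Z$ put
\[
  \sigma_j:=\tfrac\pi2+j\pi,\qquad \mu_j:=\frac1{\sigma_j-\sigma}\in\MM.
\]
Let $B_j\subseteq\ps\MM t$ consist of the series whose coefficients have poles of bounded order (possibly no pole) at $\sigma_j$.
This is a ring which contains $\MM[t]$ and is stable under $\theta$.
The following claim performs the separation at $\sigma_j$. It uses a fresh variable $\tau$.

\begin{claim*}
Let $E:\CC(\!(\tau)\!)\to\CC(\tau)$ be $\CC(\tau)$-linear. Let $b_1,\dots,b_p\in B_j$ and
$z_1,\dots,z_p\in\ps\CC\tau$, and assume that $Ez_i\in\CC[\tau]$ for all $i$. Then
\[
  \sum_ib_i\cdot z_i(\mu_jt)=0\qquad\text{implies}\qquad\sum_ib_i\cdot(Ez_i)(\mu_jt)=0.
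\]
\end{claim*}
\begin{claimproof}
Let $\eta:=\sigma_j-\sigma=1/\mu_j$. After multiplying all $b_i$ by a power of $\eta$, we may assume that
their coefficients are holomorphic at $\sigma_j$, so that they have expansions
$b_i=\sum_{m,n\geq0}b_{i,m,n}\eta^mt^n$. Laurent expansion in $\eta$, followed by the substitution $t:=\eta\tau$, is an
injective ring homomorphism $\ps\MM t\to\ps{\CC(\!(\eta)\!)}\tau$. It maps $z(\mu_jt)$ to $z(\tau)$ for
every $z\in\ps\CC\tau$, and it maps $b_i$ to
\[
  \sum_{l\geq0}\eta^l\beta_{i,l}(\tau)\in\ps\CC{\eta,\tau},\qquad\text{where }
  \beta_{i,l}:=\sum_{n\le l}b_{i,l-n,n}\tau^n.
\]
The assumption thus says that $\sum_i\beta_{i,l}z_i=0$ for every $l$.
The $\beta_{i,l}$ are \emph{polynomials} in $\tau$, so applying $E$ gives $\sum_i\beta_{i,l}Ez_i=0$ for every $l$.
By injectivity, this is the conclusion.
\end{claimproof}

From now on we regard $R$ and the components of $\vec R$ as series in $\tau$.
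The function $\tan\zeta-1/(\sigma_j-\zeta)$ is holomorphic at $\zeta=\sigma_j$, and
$1/(\sigma_j-\sigma-t)=\sum_n\mu_j^{n+1}t^n$. Therefore all coefficients of $f-\mu_jR(\mu_jt)$ are holomorphic at
$\sigma_j$. For a finite set $J\subseteq\Z$ let
\[
  h_J:=f-\sum_{j\in J}\mu_jR(\mu_jt).
\]
Since $\mu_i$ is holomorphic at $\sigma_j$ for $i\neq j$, we have $h_J\in B_j$ for every $j\in J$.

Consider the pairs $(J,Q)$ where $J\subseteq\Z$ is finite, $Q\in\MM[t][y_0,\dots,y_k]$ is nonzero, and $Q(\vec h_J)=0$.
There is one with $J=\emptyset$. Fix a pair for which the total degree $d$ of $Q$ in $y_0,\dots,y_k$ is minimal.
Clearly $d\geq1$. Fix a monomial $y^\rho$ of degree $d-1$ such that its coefficients $q_0,\dots,q_k\in\MM[t]$ in
$\partial_{y_0}Q,\dots,\partial_{y_k}Q$ are not all zero. Fix also a $\CC$-linear map $\MM[t]\to\CC$ sending
$(q_0,\dots,q_k)$ to a nonzero vector $(\ell_0,\dots,\ell_k)$, and put $\ell(x):=\sum_i\ell_ix^i$.

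We show that $\ell(\theta)R\in\CC(\tau)$, which is condition~(3).
By linear algebra, it suffices to prove $E(\ell(\theta)R)=0$ for every $\CC(\tau)$-linear map
$E:\CC(\!(\tau)\!)\to\CC(\tau)$ with $E1=0$. After multiplying $E$ by a nonzero polynomial, we may assume that
$E(\vec R^\kappa)\in\CC[\tau]$ for all multi-indices $\kappa\in\N^{k+1}$ with $|\kappa|\le d$.

Let $j\notin J$ and $h:=h_{J\cup\{j\}}\in B_j$. Since $\theta$ commutes with rescaling the variable,
$\vec h_J=\vec h+\mu_j\vec R(\mu_jt)$. Taylor's formula gives
\[
  0=Q(\vec h_J)=\sum_{|\kappa|\le d}
  \underbrace{\frac{\mu_j^{|\kappa|}}{\kappa!}\,(\partial^\kappa Q)(\vec h)}_{\in B_j}\cdot\,\vec R^\kappa(\mu_jt).
\]
By the claim, the polynomial
\[
  Q_j:=\sum_{|\kappa|\le d}\frac{\mu_j^{|\kappa|}}{\kappa!}\,\bigl(E(\vec R^\kappa)\bigr)(\mu_jt)\cdot\partial^\kappa Q
  \ \in\ \MM[t][y_0,\dots,y_k]
\]
vanishes at $\vec h$. The term for $\kappa=0$ is zero because $E1=0$, so $Q_j$ has degree less than $d$.
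By minimality of $d$, we get $Q_j=0$. Only the terms with $|\kappa|=1$ contribute to the coefficient of $y^\rho$ in $Q_j$.
Writing $e_i:=E(\theta^iR)\in\CC[\tau]$, we obtain
\[
  \sum_{i=0}^kq_i\cdot e_i(\mu_jt)=0\qquad\text{for all }j\notin J.
\]
Thus the polynomial $\sum_iq_ie_i(\tau)\in\MM[t][\tau]$ has infinitely many roots in the integral domain $\MM[t]$,
so it is zero. Applying the fixed linear map to its coefficients yields
$0=\sum_i\ell_ie_i=E(\ell(\theta)R)$, as required.
\end{proof}

\begin{remark}
If all $r_n$ are algebraic numbers, one can take $c=\tan1$. The single series $\tan(1+t)$ is therefore a test
for all such sequences at once. For example, $\sum_n\tan^{(n)}(1)\,t^n/n!^2$ is not D-algebraic,
since $\ell(\theta)e^t$ is not rational for any $\ell\neq0$.
\end{remark}

The sequence $1/(n+1)$ shows that the factor $\ell$ is needed in Theorem~\ref{thm:DA}.
For shuffle-finite series it can be removed by the \emph{Hadamard quotient theorem}~\cite{vdP88,Rumely88}:
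if $(b_n)$ and $(c_n)$ are complex linear recurrent sequences, and the quotients $b_n/c_n$ with $c_n\neq0$ lie in a finitely generated
ring, then some linear recurrent sequence equals $b_n/c_n$ whenever $c_n\neq0$.

\begin{corollary}\label{cor:unary}
If $r\in\series\R$ is a multiplier and $a\in\Sigma$, then the sequence $r_n:=r(a^n)$ is linear recurrent.
\end{corollary}
\begin{proof}
The map $f\mapsto\tilde f:=\sum_nf(a^n)t^n/n!$ sends shuffle products to products and $\dl a$ to $d/dt$.
Hence $\tilde f$ is D-algebraic whenever $f$ is shuffle finite.
Choose $c\in\R$ transcendental over $\Q(r_0,r_1,\dots)$. Let $g$ be recognised by the automaton with $k=1$, $\alpha_I=X_1$,
$OX_1=c$, and $\Delta_bX_1=1+X_1^2$ for all $b\in\Sigma$. Then $\tilde g=T_c$, and $r\odot T_c=\widetilde{r\odot g}$ is D-algebraic.
By Theorem~\ref{thm:DA}, $(\ell(n)r_n)$ is linear recurrent for some polynomial $\ell\ne0$.
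Since $r=r\odot\one$ is shuffle finite, the $r_n$ lie in a finitely generated ring by Lemma~\ref{lem:basic}(c).
By the Hadamard quotient theorem, $(r_n)$ differs from a linear recurrent sequence in finitely many terms,
and so it is linear recurrent.
\end{proof}

\section{Multipliers of shuffle-finite series}

This section proves Theorem~\ref{thm:multipliers}. The prefixes in its statement are explained by the following observation.

\begin{lemma}\label{lem:prefix}
Let $N\in\N$. A real series $r$ is a multiplier iff $\dl ur$ is a multiplier for all $u\in\Sigma^N$.
\end{lemma}
\begin{proof}
It suffices to treat $N=1$. We have $\dl a(r\odot g)=\dl ar\odot\dl ag$, so the ``if'' direction follows from
Lemma~\ref{lem:basic}(a). Conversely, let $g$ be shuffle finite and let $ag$ be the series $\sum_wg(w)\cdot aw$.
It is shuffle finite by Lemma~\ref{lem:basic}(a), and $\dl ar\odot g=\dl a(r\odot ag)$.
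\end{proof}

\subsection{Exponential polynomials are multipliers}

\begin{lemma}\label{lem:sufficient}
Let $\lambda\in\K^\Sigma$ and $v\in\Sigma^*$. If $g$ is shuffle finite over $\K$, then so is
$(\chi_\lambda\shuffle v)\odot g$. For $\K=\Q$ this is effective.
\end{lemma}
\begin{proof}
Take a shuffle automaton with $g=\sem{\alpha_I}$, and let $S$ be the shuffle algebra $\series\K$.
For each word $w$, let $\phi_w:S[X]\to S$ be the $S$-linear map such that
\[
  \phi_w(\alpha)=(\chi_\lambda\shuffle w)\odot\sem\alpha\qquad\text{for }\alpha\in\K[X].
\]
The map $f\mapsto\chi_\lambda\odot f$ is an endomorphism of the algebra $S$. Therefore $\phi_\e$ is the evaluation of
polynomials at the point $x=(x_1,\dots,x_k)\in S^k$ with $x_i:=\phi_\e(X_i)$. Its kernel is the ideal
$\mathfrak m:=\langle X_1-x_1,\dots,X_k-x_k\rangle$ of $S[X]$.

Extend $\Delta_a$ to $S[X]$ by $S$-linearity, and let $\dl a$ act on the coefficients of polynomials in $S[X]$.
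Then $\Delta_a$ and $D_a:=\dl a+\lambda_a\Delta_a$ are derivations of $S[X]$. For all $\beta\in S[X]$ we have
\begin{equation}\label{eq:phi}
  \dl a\phi_w(\beta)=\phi_w(D_a\beta)+
  \begin{cases}\phi_{w'}(\Delta_a\beta)&\text{if }w=aw',\\0&\text{if $w$ does not begin with $a$.}\end{cases}
\end{equation}
Indeed, for $\beta\in\K[X]$ this follows from~\eqref{eq:twist} and $\dl a(f\odot h)=\dl af\odot\dl ah$.
The Leibniz rule extends it to $S$-linear combinations.

\begin{claim*}
For every word $w$ we have $\phi_w(\mathfrak m^{|w|+1})=0$.
\end{claim*}
\begin{claimproof}
We use induction on $n:=|w|$, the case $n=0$ being clear.
Equation~\eqref{eq:phi} for the empty word shows that $D_a\mathfrak m\subseteq\mathfrak m$, and hence
$D_a\mathfrak m^{n+1}\subseteq\mathfrak m^{n+1}$. Also $\Delta_a\mathfrak m^{n+1}\subseteq\mathfrak m^n$, as for any derivation.
Let $n\geq1$. For $\beta\in\mathfrak m^{n+1}$, the second summand in~\eqref{eq:phi} vanishes by the induction hypothesis.
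So the set $\phi_w(\mathfrak m^{n+1})$ is stable under left derivatives. All its members vanish on $\e$, because
$\chi_\lambda\shuffle w$ does. Hence they vanish on every word.
\end{claimproof}

By the claim and Taylor's formula at $x$, every $\alpha\in\K[X]$ satisfies
\begin{equation}\label{eq:taylor}
  \phi_w(\alpha)=\sum_{|\kappa|\le|w|}\frac1{\kappa!}\,(\partial^\kappa\alpha)(x)\shuffle z_{w,\kappa},
  \qquad\text{where }z_{w,\kappa}:=\phi_w\bigl((X-x)^\kappa\bigr).
\end{equation}
Let $A$ be the shuffle algebra generated by all $\phi_w(\alpha)$, where $w$ is a (possibly empty) suffix of $v$ and $\alpha\in\K[X]$.
It contains the required series $\phi_v(\alpha_I)$, and it is stable under left derivatives by~\eqref{eq:phi}.
Expanding $(X-x)^\kappa$ shows that $A$ contains $z_{w,\kappa}$ for these $w$. By~\eqref{eq:taylor}, $A$ is generated by the $x_i$ together with the
finitely many $z_{w,\kappa}$ with $|\kappa|\le|w|$. The same formulas express the left derivatives of these generators
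as explicit polynomials in the generators, which gives effectiveness.
\end{proof}

\subsection{Multipliers are eventually nilpotent}

\begin{lemma}\label{lem:nilpotent}
Let $r\in\series\R$. If $r$ and $r\odot\Phi$ have finite Lie rank, then there is $N\geq1$ such that $\dl ur$ is $N$-nilpotent for all $u\in\Sigma^N$.
\end{lemma}
\begin{proof}
Make $\series\R$ an $\R[z]$-module by $(z\cdot f)(w):=|w|\,f(w)$. Its torsion elements are the series of finite support.
With $P$ ranging over Lie polynomials, the spaces
\[
  V:=\{\dr Pr\},\qquad V':=\{w\mapsto(r\odot\Phi)(wP)/|w|!\}
\]
are finite dimensional by assumption. If $P$ is homogeneous of degree $n$, then
$(r\odot\Phi)(wP)=(|w|+n)!\,r(wP)$, and so
\begin{equation}\label{eq:factorial}
  (z+1)(z+2)\cdots(z+n)\cdot\dr Pr\in V'.
\end{equation}
The $\R[z]$-module generated by $V+V'$ is finitely generated, so its quotient by torsion is free. Fix a basis of this quotient.
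Choose $N\geq1$ so large that all elements of $V'$ have coordinates of degree less than $N$, and
all torsion elements of $V$ are supported on words of length less than $N$.
This is possible because $V$ and $V'$ are finite dimensional.

If $n\geq N$, then~\eqref{eq:factorial} forces all coordinates of $\dr Pr$ to vanish, so $\dr Pr$ is a torsion element of $V$.
Thus $r(wP)=0$ whenever $|w|\geq N$ and $P$ is a homogeneous Lie polynomial of degree at least $N$.
For such $w$ and $P$ we get $r(wPv)=0$ for every word $v$, by induction on $|v|$ using $Pa=aP+[P,a]$.
\end{proof}

\subsection{Nilpotent multipliers are letter-recurrent}

\begin{lemma}\label{lem:recurrent}
Every $N$-nilpotent multiplier $s$ is letter-recurrent.
\end{lemma}
\begin{proof}
Fix $a\in\Sigma$. We need a nonzero $Q_a\in\CC[x]$ with $s(w\,Q_a(a))=0$ for all words $w$.
By Corollary~\ref{cor:unary}, there is a nonzero $q_a$ with $s(w\,q_a(a))=0$ for all $w\in a^*$.
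Every other word has the form $uba^j$ with a letter $b\neq a$.

Fix $b\neq a$. For $j\in\N$, the series $s_j:=s\odot\one_{\Sigma^*ba^j}$ is shuffle finite, because
$\one_{\Sigma^*ba^j}$ is rational. From $\ad_a^n(b)=\sum_i(-1)^i\binom ni a^{n-i}ba^i$ we get
\[
  s_j\bigl(u\cdot\ad_a^{n+j}(b)\bigr)=(-1)^j\binom{n+j}{j}\,s(ua^nba^j)\qquad\text{for all }u\in\Sigma^*,\ n\in\N.
\]
Since $s_j$ has finite Lie rank, the series $u\mapsto s(ua^nba^j)$ for $n\in\N$ are linearly dependent.
So there is a nonzero $q_{b,j}\in\R[x]$ such that
\begin{equation}\label{eq:before}
  s\bigl(u\,q_{b,j}(a)\,ba^j\bigr)=0\qquad\text{for all }u\in\Sigma^*.
\end{equation}

We now use nilpotency to move this recurrence to the right of $b$. Let $p\mapsto\hat p$ be the linear map on $\R[x,y]$ with
$x^iy^j\mapsto a^iba^j$, and let
\[
  I:=\{p\in\R[x,y]\mid s(u\,\hat p\,a^j)=0\text{ for all }u\in\Sigma^*,\ j\in\N\}.
\]
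This is an ideal. It contains $(x-y)^N$, whose image is the Lie polynomial $\ad_a^N(b)$.
Put $q_b:=\prod_{j<N}q_{b,j}$. Modulo $(x-y)^N$, every power of $y$ is an $\R[x]$-linear combination of
$1,y,\dots,y^{N-1}$. Together with~\eqref{eq:before}, this shows that $q_b(x)\in I$.
Since $q_b(y)\in\langle q_b(x),x-y\rangle$, we obtain
$q_b(y)^N\in\langle q_b(x),(x-y)^N\rangle\subseteq I$. In other words, $s(uba^j\,q_b(a)^N)=0$ for all $u$ and $j$.
We can therefore take $Q_a:=q_a\cdot\prod_{b\neq a}q_b^N$.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:multipliers}]
Real exponential polynomials are multipliers, by Lemma~\ref{lem:sufficient} over $\CC$ and Lemma~\ref{lem:basic}(b).
With Lemma~\ref{lem:prefix}, this proves the ``if'' direction.

Conversely, let $r$ be a multiplier. Then $r=r\odot\one$ and $r\odot\Phi$ have finite Lie rank by Lemma~\ref{lem:basic}(d).
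Take $N$ from Lemma~\ref{lem:nilpotent} and let $u\in\Sigma^N$. The series $\dl ur$ is $N$-nilpotent, and it is a multiplier by
Lemma~\ref{lem:prefix}. By Lemmas~\ref{lem:recurrent} and~\ref{lem:structure}, it is an exponential polynomial.
These finitely many series are rational, and hence so is $r$.

Finally, suppose that $r$ is rational and that $r\odot\Phi$ has finite Lie rank.
Lemma~\ref{lem:nilpotent} applies, and each $\dl ur$ is letter-recurrent because it is rational.
By Lemma~\ref{lem:structure} and the ``if'' direction, $r$ is a multiplier.
\end{proof}

\begin{remark}[Uncertain gains]
Let $\nu$ be a compactly supported probability measure on $\R^m$. Feed a system with generating series $g$ the inputs
$\lambda_1u_1,\dots,\lambda_mu_m$, and average the output over $\lambda\sim\nu$. The result has generating series
$r\odot g$ with $r=\int\chi_{(1,\lambda)}\,d\nu$. It can be realised by a polynomial system for every shuffle-finite $g$ iff $\nu$ has finite
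support. Indeed, finite support makes $r$ an exponential polynomial. Conversely, if $r$ is a multiplier, then the moments $r(a_j^n)$ of $\lambda_j$ satisfy a
recurrence with a nonzero real characteristic polynomial $q_j$, and so $\int q_j(\lambda_j)^2\,d\nu=0$.
\end{remark}

\section{Support restrictions}

A language $L$ is admissible iff $\one_L$ is a multiplier. Two further lemmas lead to Theorem~\ref{thm:languages}.
The first uses the familiar fact that $p$-th powers are constants in characteristic $p$ (cf.~\cite{Bacher07} for the shuffle product).

\begin{lemma}\label{lem:regular}
If $\one_L$ is shuffle finite, then $L$ is regular.
\end{lemma}
\begin{proof}
The data of a shuffle automaton for $\one_L$ lie in a finitely generated subring of $\R$.
Reduce them modulo a maximal ideal. The residue field $F$ is finite, say of characteristic $p$.
The ideal $I$ of $F[X]$ generated by the $(X_i-OX_i)^p$ is stable under every $\Delta_a$, and $O$ vanishes on it.
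So the finite set $F[X]/I$, with initial state $\alpha_I$, transitions $\Delta_a$, and accepting states $O^{-1}(1)$,
is a deterministic automaton for $L$.
\end{proof}

\begin{lemma}\label{lem:ZG}
If $L$ is regular and $\one_L$ is an exponential polynomial, then $L$ is a $\ZG$ language.
\end{lemma}
\begin{proof}
Let $V$ be the complex span of the left derivatives of $\one_L$. Two words $w,w'$ have the same image in the syntactic monoid iff
$\dl w$ and $\dl{w'}$ agree on $V$. By~\eqref{eq:blocks}, $V$ lies in a finite direct sum $W=\bigoplus_\lambda W_{\lambda,d}$.
On $W$ we have $\dl w=Z+Y$, where $Z$ acts on $W_{\lambda,d}$ as the scalar $\chi_\lambda(w)$ and $Y$ is nilpotent.
The operator $Z$ commutes with all left derivatives, so this is the Jordan decomposition of $\dl w$.
In particular $Z$ and $Y$ are polynomials in $\dl w$, and they restrict to the Jordan decomposition of $\dl w$ on $V$.

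Suppose that the image of $w$ lies in a subgroup. Then $(\dl w)^{n+1}=\dl w$ on $V$ for some $n\geq1$, so $\dl w$ is diagonalisable on $V$.
Hence $\dl w=Z$ on $V$, and the image of $w$ is central.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:languages}]
The implication $(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. By Lemma~\ref{lem:regular}, $L$ is regular, so $\one_L$ is rational.
The series $\one_L\odot\Phi$ has finite Lie rank. By Theorem~\ref{thm:multipliers}, there is $N$ such that
$\dl u\one_L=\one_{u^{-1}L}$ is an exponential polynomial for all $u\in\Sigma^N$. Now apply Lemma~\ref{lem:ZG}.

$(3)\Rightarrow(4)$. By~\cite[Corollary~3.5]{AP23}, every $\ZG$ language is a finite union of languages $v\shuffle C$,
where $C$ is commutative regular over an alphabet disjoint from that of $v$.
The language $L$ is the union of the $u\cdot(u^{-1}L)$ for $u\in\Sigma^N$ and of finitely many singletons
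$\{u\}=u\cdot(\e\shuffle\{\e\})$.

$(4)\Rightarrow(1)$. Admissible languages are closed under intersection, union, and prefixing by a letter, since
\[
  g|_{K\cap K'}=(g|_K)|_{K'},\qquad g|_{K\cup K'}=g|_K+g|_{K'}-g|_{K\cap K'},\qquad g|_{aK}=a\bigl((\dl ag)|_K\bigr).
\]
It thus suffices to consider $v\shuffle C=(v\shuffle\Gamma^*)\cap C'$, where $C'$ is the set of words whose projection to
$\Gamma$ lies in $C$. The language $C'$ is commutative regular, hence admissible by~\cite[Theorem~2]{Clemente25}.
Since $v$ has no letter in $\Gamma$, we have $\one_{v\shuffle\Gamma^*}=\chi_\lambda\shuffle v$, where $\lambda\in\{0,1\}^\Sigma$ is the
indicator of $\Gamma$. So $v\shuffle\Gamma^*$ is admissible by Lemma~\ref{lem:sufficient}.

All constructions in the last paragraph are effective over $\Q$. Given an automaton for an admissible $L$, an expression as in~(4) can be found by
enumeration, because equality of regular languages is decidable.
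\end{proof}

\begin{remark}
The asymmetry between left and right can be seen directly on $L=a^*b$. Here $\Phi|_L(a^i\cdot\ad_a^n(b))=(i+n+1)!$,
and this matrix has infinite rank. More generally, by Theorem~\ref{thm:multipliers}, $\Phi|_L$ has infinite Lie rank whenever $L$ is regular and not admissible.
In that case it is not even the generating series of a finite-dimensional analytic input-affine system.
\end{remark}

A \emph{variety} is a class of regular languages closed under Boolean operations, left and right quotients, and inverse homomorphisms.
The commutative regular languages form a variety, and so do the $\ZG$ languages.

\begin{corollary}
The $\ZG$ languages form the largest variety all of whose languages are admissible.
\end{corollary}
\begin{proof}
They are admissible by Theorem~\ref{thm:languages} with $N=0$. Let $L$ belong to a variety of admissible languages, and let
$L'$ be its inverse image under the homomorphism erasing a fresh letter $e$. Then $L'$ is admissible and
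$(e^N)^{-1}L'=L'$ for all $N$. So $L'$ is a $\ZG$ language, and it has the same syntactic monoid as $L$.
\end{proof}

\section{Decision problems}

The \emph{multiplier problem} asks whether a rational series $r$, given by a weighted finite automaton over $\Q$, is a multiplier.
The \emph{admissibility problem} is the special case $r=\one_L$, with $L$ given by a deterministic finite automaton.

\begin{theorem}\label{thm:decide}
The multiplier and admissibility problems are decidable in polynomial time.
\end{theorem}
\begin{proof}
Let $U_n$ be the span of $\{\dl ur\mid|u|\geq n\}$, and let $d:=\dim U_0$.
We have $U_{n+1}=\sum_a\dl aU_n\subseteq U_n$, so the chain is constant from $U_d$ on.
Let $\mathfrak g$ be the Lie algebra generated by the restrictions of the $\dl a$ to $U_d$.
We claim that $r$ is a multiplier iff $\mathfrak g$ is nilpotent.

If $r$ is a multiplier, then by Theorem~\ref{thm:multipliers} the space $U_d$ lies in a finite sum of spaces $W_{\lambda,e}$.
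On $W_{\lambda,e}$, a bracket of $n\geq2$ operators $\dl a$ equals the same bracket of the operators $\dl a-\lambda_a$.
By~\eqref{eq:blocks} it vanishes when $n>e$, so $\mathfrak g$ is nilpotent.
Conversely, if $\mathfrak g$ is nilpotent, then there is $N$ such that $\dl P$ vanishes on $U_d$ for all homogeneous Lie polynomials $P$ of degree at least $N$.
Every series in $U_d$ is then $N$-nilpotent and rational. By Lemma~\ref{lem:structure} and Theorem~\ref{thm:multipliers}, $r$ is a multiplier.

The matrices of the $\dl a$ on $U_0$ are obtained in polynomial time by minimising the automaton (cf.~\cite[Ch.~2]{BR11}).
Those on $U_d$ are obtained by linear algebra, choosing a basis of each $U_{n+1}$ among the images of the basis of $U_n$.
Since $\dim\mathfrak g\le d^2$, the algebra $\mathfrak g$ is nilpotent iff all right-normed brackets of $d^2+1$ generators vanish.
For $n=1,\dots,d^2+1$ in turn, we select among the right-normed brackets of length $n$ a basis of their span,
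by bracketing the previous basis with the generators. All entries have polynomial bit size.
\end{proof}

\section{Future directions}

The necessity part of Theorem~\ref{thm:multipliers} tests $r$ against a system with a transcendental initial state.
For languages and for rational series this is avoidable, since $\one$ and $\Phi$ suffice.
We do not know whether an arbitrary series over $\Q$ must be a multiplier if it preserves the shuffle-finite series over $\Q$.

One may also pose the multiplier problem for a series given by a shuffle automaton.
Over one letter, Theorem~\ref{thm:multipliers} says that the multipliers are exactly the rational series.
This version therefore contains the one-letter case of the rationality problem raised in~\cite{Clemente25}, which we leave open.

\appendix
\section{Full proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (a), take the union of the generators for the series $\dl af$, and add $f$ itself.
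For (b), replace the generators by their real and imaginary parts. The real algebra that these generate contains the real and
imaginary parts of every member of the original algebra. It therefore contains $f$ and is stable under left derivatives.
For (c), take the ring generated by the $OX_i$ and the coefficients of $\alpha_I$ and of the $\Delta_aX_i$.

For (d), let $f=\sem{\alpha_I}$ and extend $w\mapsto\Delta_w$ linearly to polynomials.
If $P$ is a Lie polynomial, then $\Delta_P$ is a derivation, and so
\[
  f(wP)=O\Delta_P\Delta_w\alpha_I=\sum_{i=1}^kO(\Delta_PX_i)\cdot O(\partial_{X_i}\Delta_w\alpha_I).
\]
Thus $\dr Pf$ lies in the span of the $k$ series $w\mapsto O(\partial_{X_i}\Delta_w\alpha_I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We use standard arguments about locally nilpotent operators (cf.~\cite[Ch.~3]{Kac90}).
Let $s$ be $N$-nilpotent and letter-recurrent. Let $M$ be the complex span of its right derivatives, and let $A_a$ be the
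restriction of $\dr a$ to $M$. Since $(\dr P\dr vs)(u)=s(uPv)$, all brackets of at least $N$ operators $A_a$ vanish.

For $a\in\Sigma$ and $\gamma\in\CC$, let $M^{a,\gamma}:=\bigcup_n\ker(A_a-\gamma)^n$. In the identity
\[
  (A_a-\gamma)^nA_b=\sum_{i=0}^n\binom ni\ad_{A_a}^i(A_b)\,(A_a-\gamma)^{n-i},
\]
only terms with $i<N$ can be nonzero. Hence $M^{a,\gamma}$ is stable under every $A_b$.
Since $Q_a(A_a)s=0$, the sum of the $M^{a,\gamma}$ over the roots $\gamma$ of $Q_a$ contains $s$, and therefore equals $M$.
This sum is direct. Its projections commute with every $A_b$, so they preserve the generalised eigenspaces of $A_b$.
Projecting for one letter after another, we write $s$ as a finite sum
\[
  s=\sum_\lambda s_\lambda,\qquad\text{with }s_\lambda\in M_\lambda:=\bigcap_{a\in\Sigma}M^{a,\lambda_a}.
\]

Fix $\lambda$. The operators $B_a:=A_a-\lambda_a$ on $M_\lambda$ are \emph{locally nilpotent}: each vector is annihilated by some power.
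Their brackets of length at least two agree with those of the $A_a$, so they generate a finite-dimensional nilpotent Lie algebra $\mathfrak b$.
Let $\mathfrak l$ be the span of the locally nilpotent elements of $\mathfrak b$. For such an element $B$ and $\xi\in\CC$, the operator
\[
  e^{\xi B_a}Be^{-\xi B_a}=\sum_i\frac{\xi^i}{i!}\ad_{B_a}^i(B)\in\mathfrak b
\]
is again locally nilpotent. The right-hand side is a polynomial in $\xi$ with values in $\mathfrak l$, so its coefficient $[B_a,B]$ lies in $\mathfrak l$.
Thus $\mathfrak l$ contains the $B_a$ and is stable under brackets with them, which gives $\mathfrak l=\mathfrak b$.

Choose a basis $C_1,\dots,C_e$ of $\mathfrak b$ consisting of locally nilpotent operators.
By the Poincar\'e--Birkhoff--Witt theorem, the $\mathfrak b$-module generated by $s_\lambda$ is
$M':=\CC[C_1]\cdots\CC[C_e]\,s_\lambda$, which is finite dimensional.
By Lie's theorem, the $B_a$ are simultaneously triangular in some basis of $M'$. Being nilpotent, they are strictly triangular.
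So $B_{b_1}\cdots B_{b_n}s_\lambda=0$ for all letters $b_1,\dots,b_n$ with $n\geq\dim M'$.

Let $p_\lambda:=\chi_{-\lambda}\shuffle s_\lambda$. By~\eqref{eq:twist},
\[
  \dr{b_1\cdots b_n}p_\lambda=\chi_{-\lambda}\shuffle B_{b_1}\cdots B_{b_n}s_\lambda=0\qquad\text{for }n\geq\dim M'.
\]
Hence $p_\lambda$ is a polynomial, and $s=\sum_\lambda\chi_\lambda\shuffle p_\lambda$ is an exponential polynomial.
\end{proof}

\end{document}
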